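# MONOTONE MIN-MAX TREE PARTITIONING WITH $k\cdot\mathrm{polylog}(n)$ COST EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the partitioning of an $n$-vertex tree with $k\ge 2$ given sinks into $k$ subtrees, one for each sink, so that the largest cost of a subtree is minimum. The cost is an arbitrary monotone function given by an oracle. We present a deterministic algorithm that makes $O(k\min\{k,\log n\}\log^3k\,\log n)$ oracle calls. Its running time is $O(n+\eta)$ times this bound, where $\eta$ is the time for one call. The corresponding factor is $nk$ in the algorithm of Mamada, Uno, Makino and Fujishige, and $k^2\log^2 n$ in that of Chen and Golin. We also show that $\Omega(k\log(n/k))$ calls are necessary when $k\le n/2$. In this range our number of calls is therefore optimal up to a polylogarithmic factor, and for fixed $k$ it is optimal up to a constant factor.

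**Keywords:** Combinatorial optimization, tree partitioning, monotone cost function, parametric search, oracle complexity, evacuation problem

## 1. Introduction

Let $T=(V,E)$ be a tree with $n$ vertices, of which $k\ge2$ are designated as sinks. Each subtree containing exactly one sink has a cost, which does not decrease when the subtree is enlarged. The monotone min-max tree partitioning problem asks for a division of $T$ into $k$ such subtrees whose largest cost is as small as possible. Costs are obtained from an oracle, and one call takes at most $\eta$ time.

Mamada, Uno, Makino and Fujishige [7] gave the first polynomial time algorithm, a dynamic program that runs in $O(nk(n+\eta))$ time. Chen and Golin [3, Theorem 4] later obtained $O(k^2\eta\log^2n)$ time. They assume, among other things, that the cost of a subtree is the maximum of the costs of its branches at the sink, and that the oracle time is at least linear in $n$ and satisfies certain regularity conditions. These are the best bounds known to us. For $k=\sqrt n$, for example, they amount to $n^{3/2}$ and $n\log^2 n$ evaluations of the cost.

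In this paper, assuming only monotonicity, we solve the problem deterministically with $O(N)$ calls and in $O(N(n+\eta))$ time, where

$$N=k\,\min\{k,\log n\}\,\log^3k\,\log n. \tag{1.1}$$

The ratio of $N$ to $nk$ is at most $(\log^5n)/n$, and its ratio to $k^2\log^2n$ is $(\log^3k)/\max\{k,\log n\}$. Both tend to zero as $n$ grows, uniformly in $k$. For $k\le n/2$ we prove that $\Omega(k\log(n/k))$ calls are necessary. In particular, the oracle complexity is $\Theta(\log n)$ for every fixed $k\ge2$.

The problem was motivated in [7] by evacuation along confluent flows in a dynamic tree network with given sinks. For this application the bounds of [7] and [3] are $O(n^2k\log^2n)$ and $O(nk^2\log^4n)$, respectively. Ours is $O(nN\log^2n)$, which is $O(nk\log^3k\log^4n)$.

A quadratic dependence on $k$ also occurs in dividing a sequence into $k$ intervals with monotone costs, where the standard exact method uses $O(k^2\log^2n)$ evaluations (see [1]). For additive weights, Han, Narahari and Choi [6] gave a recursive $O(n+k^{1+\varepsilon})$ time algorithm, and Frederickson gave linear time algorithms (see [5]). We obtain $O(k\log^2k\log^2n)$ evaluations for arbitrary monotone costs.

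Our starting point is the parametric search of Megiddo [9], which is also used in [3]. It runs a feasibility test at the unknown optimum and settles each comparison by another feasibility test. This squares the cost of the test, and we reduce the loss in two ways.

The first way is to guess the outcomes of comparisons and check them in batches. The guesses are chosen so that each failed check halves the range in which the result can lie. Batching the comparisons of a sequential test also underlies the bifurcation technique of Ben Avraham et al. [2], and returning to a checkpoint after an error is familiar from interactive coding [10].

The second way is to use coarse feasibility tests and learn from the inconclusive ones. Here we use weight doubling in the manner of Clarkson [4].

Both methods rest on one feasibility test, which combines the pruned subtrees of [7] with the heavy paths of Sleator and Tarjan [11].

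Sections 2 and 3 describe the problem and its application. Section 4 constructs the feasibility test, and Section 5 proves the main theorem. Section 6 gives lower bounds and treats sequences. Section 7 contains concluding remarks.

## 2. Min-max Tree Partitioning Problem

Let $S=\{s_1,\dots,s_k\}\subseteq V$ be the set of sinks, where $k\ge2$. Call $W\subseteq V$ *admissible* if $T[W]$ is connected and $|W\cap S|=1$. A cost function $C$ assigns a nonnegative real to every admissible set. We assume that it is *monotone*: $C(W)\le C(W')$ for all admissible $W\subseteq W'$. (In [7] disconnected sets have costs as well, but we never need them.) A partition of $V$ into admissible sets is *feasible*. We seek a feasible partition attaining

$$\lambda^*=\min_{\mathcal P\text{ feasible}}\ \max_{W\in\mathcal P}C(W). \tag{2.1}$$

For a connected set $W$ with two or more sinks we put $C(W)=+\infty$. This preserves monotonicity and requires no oracle call. Our algorithms only store and compare cost values, at unit cost per operation. Throughout, $\log$ denotes $\log_2$, and $\beta=\lceil\log(n+1)\rceil$.

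## 3. Evacuation Problem

In a dynamic tree network, vertices hold supplies, and arcs have capacities and transit times. All supplies must be brought to the given sinks, and everything that leaves a vertex must use the same arc. An evacuation plan is thus a feasible partition, and the evacuation problem asks for a plan with the earliest completion time.

We use two published facts.

- The problem is the special case of (2.1) in which $C(W)$ is the minimum time needed to bring the supplies of $W$ to its sink within $T[W]$. This function is monotone [7, Sections 2 and 3].
- This cost can be evaluated in $\eta=O(n\log^2n)$ time [8].

## 4. Threshold Problem

A *lower set* is a set $\Lambda\subseteq\mathbf R$ such that $c\in\Lambda$ and $c'\le c$ imply $c'\in\Lambda$. Note that $+\infty$ belongs to no lower set. We write

$$\langle\lambda\rangle=(-\infty,\lambda],\qquad \Lambda^*=(-\infty,\lambda^*).$$

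In this section we decide whether $\lambda^*\in\Lambda$ by $O(k\log k)$ binary searches, whose order does not depend on $\Lambda$.

Root $T$ at any vertex $r$. Let $V_v$ consist of $v$ and its descendants, and let $P_{sv}$ be the vertex set of the path from $s$ to $v$. Call $v$ *good* (for $\Lambda$) if $V_v$ can be partitioned into admissible sets whose costs lie in $\Lambda$. Thus $r$ is good if and only if $\lambda^*\in\Lambda$.

For $X\subseteq V$, $v\in V$ and $s\in S\cap V_v$, define

$$U_X(s,v)=V_v\setminus\bigcup\{V_u\mid u\in (X\cap V_v)\setminus P_{sv}\}. \tag{4.1}$$

This is the pruned subtree of [7, (4.3)], with an arbitrary set $X$ marking the subtrees to be removed. No removed subtree meets $P_{sv}$, so $U_X(s,v)$ contains $P_{sv}$ and is connected.

For each vertex that has children, select a child $u$ maximizing $|S\cap V_u|$. The edges to the selected children divide $V$ into *heavy paths*. Consider all pairs $(Q,s)$ of a heavy path $Q$ and a sink $s$ such that $P_{sr}$ meets $Q$. The lowest vertex of $Q\cap P_{sr}$ is the *entry* of the pair.

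We list the pairs one heavy path at a time, taking paths with deeper top vertices first. Within one heavy path, pairs with lower entries come first. Ties are broken arbitrarily. The list can be built in $O(nk)$ time by walking from each sink to the root.

**Lemma 4.1** *The list has at most $k(1+\log k)$ pairs.*

**Proof.** If $u$ is an unselected child of $v$, then $|S\cap V_v|\ge2|S\cap V_u|$. Hence the path from a sink to $r$ has at most $\log k$ unselected edges and meets at most $1+\log k$ heavy paths. □

Let $(Q,s)$ be the $t$-th pair, and let $v_{t,1},\dots,v_{t,\ell_t}$ be the vertices of $P_{sr}$ in order from $s$ to $r$. Put

$$P_t[i]=\{v_{t,1},\dots,v_{t,i}\}\quad(0\le i\le\ell_t),\qquad c_t(X,i)=C(U_X(s,v_{t,i}))\quad(1\le i\le \ell_t).$$

We extend the list to the next power of two, $m=2^d$, by dummy items with $\ell_t=1$, $v_{t,1}=r$ and $c_t\equiv+\infty$. Then $m=O(k\log k)$ and $1\le d=O(\log k)$.

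Let $h_t(X,\Lambda)$ be the number of indices $i$ with $c_t(X,i)\in\Lambda$. *Stage $t$* replaces a set $X$ by $X\cup P_t[h_t(X,\Lambda)]$. The *sweep* applies all stages in order, starting from the empty set:

$$X_0(\Lambda)=\emptyset,\qquad X_t(\Lambda)=X_{t-1}(\Lambda)\cup P_t[h_t(X_{t-1}(\Lambda),\Lambda)]\quad(1\le t\le m). \tag{4.2}$$

**Lemma 4.2** *The value $c_t(X,i)$ is nondecreasing in $i$ and nonincreasing in $X$. Consequently, $c_t(X,i)\in\Lambda$ if and only if $i\le h_t(X,\Lambda)$, and*

$$h_t(X,\Lambda)\le h_t(X',\Lambda')\quad\text{whenever } X\subseteq X' \text{ and } \Lambda\subseteq\Lambda'. \tag{4.3}$$

**Proof.** Enlarging $X$ can only shrink the set (4.1). If $v'$ is an ancestor of $v$, then every $u\in V_{v'}\setminus(V_v\cup P_{sv'})$ satisfies $V_u\cap V_v=\emptyset$. Hence $U_X(s,v')\cap V_v=U_X(s,v)$. The assertions now follow from the monotonicity of $C$. They are trivial for dummy items. □

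A value $c_t(X,i)$ is obtained with at most one call and $O(n)$ further time. By binary search, a stage thus needs at most $\beta$ calls and at most $\beta$ questions of the form "is $c\in\Lambda$?".

**Lemma 4.3** *For every lower set $\Lambda$, the set $X_m(\Lambda)$ consists of exactly the good vertices. In particular,*

$$r\in X_m(\Lambda)\iff\lambda^*\in\Lambda. \tag{4.4}$$

*Given $\lambda^*$, an optimal partition can be found with at most $m\beta$ calls in $O(m\beta(n+\eta))$ time.*

**Proof.** Suppose that all vertices of $X$ are good and that the stage for $(Q,s)$ adds $v$ to $X$. Then $C(U_X(s,v))\in\Lambda$, so $U_X(s,v)$ is admissible. The rest of $V_v$ is a disjoint union of sets $V_u$ with $u\in X$, each of which has a partition of the required kind. Thus $v$ is good. By induction, the sweep adds only good vertices.

For the converse we prove the following by induction on $|V_v|$: if a good vertex $v$ lies on a heavy path $Q$, then for some $s\in S\cap V_v$, the vertex $v$ is present after the stage for $(Q,s)$.

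Take a partition witnessing that $v$ is good. Let $W$ be the part containing $v$, let $s$ be its sink, and let $X$ be the current set just before the stage for $(Q,s)$. Consider a vertex $u\in V_v\setminus W$ whose parent lies in $W$. Since the parts are connected, $V_u$ is a union of parts, and so $u$ is good. Also $u\notin P_{sv}$, because $P_{sv}\subseteq W$. There are two cases.

- If $u\notin Q$, then the heavy path of $u$ has a deeper top vertex than $Q$. All its stages have been executed, so $u\in X$ by the induction hypothesis.
- If $u\in Q$, then $u$ lies strictly below the entry of $(Q,s)$. By the induction hypothesis, $u$ is present after the stage for some $(Q,s')$ with $s'\in V_u$. The entry of that pair is at or below $u$, so the pair precedes $(Q,s)$. Again $u\in X$.

All these sets $V_u$ are therefore removed in (4.1), which gives $U_X(s,v)\subseteq W$. Hence $C(U_X(s,v))\le C(W)\in\Lambda$, and $v$ is present after the stage.

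To obtain an optimal partition, run the sweep for $\langle\lambda^*\rangle$ and record the stage at which each vertex is first added. Starting from $r$, the first paragraph of this proof produces the $k$ parts recursively, in $O(n)$ time each. □

## 5. Monotone Min-max Tree Partitioning Problem

It remains to find $\lambda^*$. We give two methods, both of which use only Lemma 4.2 and (4.4). They rely on the following basic observation of parametric search.

**Lemma 5.1** *Suppose that a deterministic procedure computes $X_m(\Lambda)$ for every lower set $\Lambda$, and accesses $\Lambda$ only through membership questions. When it is run for $\Lambda^*$, the least number that receives the answer "no" is $\lambda^*$.*

**Proof.** Only numbers at least $\lambda^*$ receive the answer "no". If the procedure never asked about $\lambda^*$, all answers would also be correct for $\langle\lambda^*\rangle$. This would give $X_m(\Lambda^*)=X_m(\langle\lambda^*\rangle)$, contrary to (4.4). □

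By (4.4), one sweep for $\langle c\rangle$ decides whether $c\in\Lambda^*$. The plain sweep asks up to $m\beta$ such questions. Our first method reduces their number to $O(d\beta)$.

We consider deterministic procedures that work in *rounds*. In a round, the procedure computes, names at most two real numbers, and receives "yes" or "no" for each. It then either halts with a subset of $V$ or proceeds to the next round. The answers are *correct for* $\Lambda$ if "yes" is given exactly to the named numbers that lie in $\Lambda$.

Let $H$ map lower sets to subsets of $V$. A procedure is a *$(\rho,\gamma)$-search for $H$* if the following hold.

(i) For every lower set $\Lambda$, given answers correct for $\Lambda$, it halts within $\rho$ rounds and outputs $H(\Lambda)$.

(ii) Whatever answers it receives, even inconsistent ones, each round makes at most $\gamma$ oracle calls.

For a block $I$ of $2^j$ consecutive stages and any $X\subseteq V$, let $H_{I,X}(\Lambda)$ be the result of applying the stages of $I$ to $X$. By (4.3), this set is nondecreasing in $\Lambda$. For a known real $c$, the set $H_{I,X}(\langle c\rangle)$ can be computed *directly*, by executing the stages, with at most $2^j\beta$ calls.

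We define SEARCH$(I,X)$ by recursion on $j$. For $j=0$, it is the binary search of the single stage $t$ in $I$: each round computes one value $c_t(X,i)$ and names it if it is finite. For $j\ge1$, let $I_1$ and $I_2$ be the first and second halves of $I$, and write $H=H_{I,X}$.

**Algorithm SEARCH$(I,X)$**

**Step 1:** Put $A:=\emptyset$ and $B:=V$. Let $\Sigma$ be the procedure that runs SEARCH$(I_1,X)$ and then SEARCH$(I_2,Y)$, where $Y$ is the output of the former. Put $\Sigma$ in its initial state.

**Step 2:** (One execution of Steps 2 and 3 is one round.)

- (2-1) Save the state of $\Sigma$, and put $y:=(|A|+|B|)/2$.
- (2-2) Advance $\Sigma$ by two rounds, or by one if it then halts. For each number $c$ that $\Sigma$ names, compute $H(\langle c\rangle)$ directly. Give $\Sigma$ the guessed answer "yes" if $|H(\langle c\rangle)|\le y$, and "no" otherwise.
- (2-3) Among the numbers just treated, let $p$ be the largest with guess "yes" and $q$ the smallest with guess "no". Name those of $p,q$ that exist, and receive the answers.
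- (2-4) **If** $p$ receives "no", **then** put $B:=H(\langle p\rangle)$ and restore the saved state of $\Sigma$. **Else if** $q$ receives "yes", **then** put $A:=H(\langle q\rangle)$ and restore the saved state of $\Sigma$.

**Step 3:** **If** $\Sigma$ is in a halted state, **then** halt with its output. **Else if** $|A|\ge|B|$, **then** halt with $A$. Otherwise go to Step 2. □

**Lemma 5.2** *For every block $I$ of $2^j$ stages and every $X\subseteq V$, SEARCH$(I,X)$ is a $(\rho_j,\gamma_j)$-search for $H_{I,X}$, where*

$$\rho_j=(j+1)\beta,\qquad\gamma_j=2^j(1+4j\beta).$$

*Each round takes $O(\gamma_j(n+\eta))$ time.*

**Proof.** The case $j=0$ follows from Lemma 4.2, since $h_t$ has at most $n+1$ possible values. Let $j\ge1$.

We first prove (i). Suppose that the answers received in (2-3) are correct for $\Lambda$. Call a round *rejected* if $\Sigma$ is restored in (2-4), and *accepted* otherwise.

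In an accepted round we have $p\in\Lambda$ and $q\notin\Lambda$, whenever these numbers exist. Since $\Lambda$ is a lower set, all guesses of that round are correct. Rejected rounds leave the state of $\Sigma$ unchanged. Hence the retained history of $\Sigma$ is always an initial part of its run with correct answers. By induction, that run has at most $2\rho_{j-1}$ rounds and outputs $H(\Lambda)$. Every accepted round either advances this run by two rounds or completes it. So there are at most $\rho_{j-1}$ accepted rounds, and an output taken from $\Sigma$ is correct.

We claim that

$$A\subseteq H(\Lambda)\subseteq B \tag{5.1}$$

always holds, and that each rejected round reduces $|B|-|A|$ to at most half its value. Initially (5.1) is trivial.

- If $p\notin\Lambda$, then $\Lambda\subseteq\langle p\rangle$, so $H(\Lambda)\subseteq H(\langle p\rangle)$. The guess for $p$ was "yes", so the new set $B$ has size at most $y$.
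- If $q\in\Lambda$, then $\langle q\rangle\subseteq\Lambda$, so $H(\langle q\rangle)\subseteq H(\Lambda)$. The guess for $q$ was "no", so the new set $A$ has size greater than $y$.

This proves the claim. Initially $|B|-|A|=n<2^\beta$, so there are at most $\beta$ rejected rounds. If $|A|\ge|B|$, then $A=H(\Lambda)$ by (5.1). The algorithm therefore halts with the correct output within $\rho_{j-1}+\beta=\rho_j$ rounds.

We next prove (ii). A round consists of at most two rounds of $\Sigma$ and at most four direct evaluations of $H$. The guesses given to $\Sigma$ may be wrong, but the inductive bound (ii) holds for arbitrary answers. The number of calls is thus at most

$$2\gamma_{j-1}+4\cdot2^j\beta=\gamma_j.$$

Between rounds, the state of $\Sigma$ consists of a constant number of subsets of $V$ and integers for each of $j$ recursion levels. It can be initialized, saved or restored in $O(jn)$ time. Apart from the rounds of $\Sigma$, a round therefore takes $O(2^j\beta(n+\eta))$ time, and the same recurrence gives the time bound. □

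**Lemma 5.3** *The value $\lambda^*$ can be found with $O(md^2\beta^2)$ calls in $O(md^2\beta^2(n+\eta))$ time.*

**Proof.** Run SEARCH$(\{1,\dots,m\},\emptyset)$, and answer "yes" to a named number $c$ exactly when $r\notin X_m(\langle c\rangle)$. By (4.4) these answers are correct for $\Lambda^*$, so Lemma 5.1 yields $\lambda^*$. The number of calls is at most $\rho_d(\gamma_d+2m\beta)=O(md^2\beta^2)$, and the time bound follows likewise. □

Our second method saves a factor $\beta$ when $k$ is fixed. It keeps all $m\beta$ questions of the plain sweep, but answers them more cheaply on average.

For each stage $t$ we maintain positive integer weights $\omega_t(i)$ for $0\le i\le\ell_t$, initially all equal to 1. Write $\omega_t(J)$ for the total weight of a set $J$, and put $M_t=\omega_t(\{0,\dots,\ell_t\})$.

Given $X$ and a real $\lambda$, we can find an interval $J=J_t(X,\lambda)$ of indices such that

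$$h_t(X,\langle\lambda\rangle)\in J,\qquad\text{and}\qquad |J|=1\ \text{ or }\ \omega_t(J)\le \frac{M_t}{8m}. \tag{5.2}$$

To do so, start with $J=\{0,\dots,\ell_t\}$ and take a weighted median $\mu$ of $J$. By Lemma 4.2, the values $c_t(X,\mu)$ and $c_t(X,\mu+1)$, where defined, tell whether $h_t(X,\langle\lambda\rangle)$ is less than, equal to, or greater than $\mu$. In the case of equality return $\{\mu\}$. Otherwise keep the appropriate side of $\mu$, which has at most half the weight of $J$. At most $\log(8m)=d+3$ repetitions give (5.2).

The following procedure attempts to compare $\lambda$ with $\lambda^*$.

**Algorithm TRIAL$(\lambda)$**

**Step 1:** Put $Y_0:=\emptyset$ and $Z_0:=\emptyset$. **For** $t=1,\dots,m$ **do**

- (1-1) $J_t^+:=J_t(Y_{t-1},\lambda)$ and $Y_t:=Y_{t-1}\cup P_t[\max J_t^+]$;
- (1-2) $J_t^-:=J_t(Z_{t-1},\lambda)$ and $Z_t:=Z_{t-1}\cup P_t[\min J_t^-]$.

**Step 2:** **If** $r\notin Y_m$, **then** return "$\lambda<\lambda^*$". **If** $r\in Z_m$, **then** return "$\lambda\ge\lambda^*$".

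**Step 3:** For each $t$, let $D_t$ be the union of those of $J_t^+,J_t^-$ that have at least two elements, and double $\omega_t(i)$ for all $i\in D_t$. Return "undecided". □

A trial uses $O(md)$ calls and $O(md(n+\eta))$ time. The weights are carried over from each trial to the next.

**Lemma 5.4** *Every answer returned in Step 2 is correct. In any sequence of trials, with arbitrary values of $\lambda$, at most $12m\ln(n+1)$ trials are undecided, and no weight exceeds $(n+1)^4$.*

**Proof.** Induction using (4.3) and (5.2) gives $Z_t\subseteq X_t(\langle\lambda\rangle)\subseteq Y_t$. The first assertion follows from (4.4).

Consider the indices

$$x_t=h_t(X_{t-1}(\Lambda^*),\Lambda^*),\qquad x'_t=h_t(X_{t-1}(\langle\lambda^*\rangle),\langle\lambda^*\rangle),$$

which do not depend on the trial. We claim that every undecided trial has a stage $t$ with $x_t\in D_t$ or $x'_t\in D_t$.

Suppose first that $\lambda<\lambda^*$, so that $\langle\lambda\rangle\subseteq\Lambda^*$. Since $r\in Y_m\setminus X_m(\Lambda^*)$, some $t$ satisfies $x_t<\max J_t^+$. For the first such $t$ we have $Y_{t-1}\subseteq X_{t-1}(\Lambda^*)$, and hence

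$$\min J_t^+\le h_t(Y_{t-1},\langle\lambda\rangle)\le x_t<\max J_t^+.$$

Thus $x_t\in D_t$.

Suppose next that $\lambda\ge\lambda^*$. Since $r\in X_m(\langle\lambda^*\rangle)\setminus Z_m$, some $t$ satisfies $x'_t>\min J_t^-$. For the first such $t$ we have $X_{t-1}(\langle\lambda^*\rangle)\subseteq Z_{t-1}$, and hence

$$\min J_t^-<x'_t\le h_t(Z_{t-1},\langle\lambda\rangle)\le\max J_t^-.$$

Thus $x'_t\in D_t$, and the claim is proved.

Now put

$$\Phi=\prod_{t=1}^m\frac{\omega_t(x_t)\,\omega_t(x'_t)}{M_t^2}.$$

Initially $\Phi\ge(n+1)^{-2m}$, and always $\Phi\le1$. By the claim, an undecided trial at least doubles the product of the numerators. By (5.2), it multiplies each $M_t$ by at most $1+1/(4m)$. It therefore multiplies $\Phi$ by at least

$$2\left(1+\frac1{4m}\right)^{-2m}\ge2e^{-1/2}>e^{1/6}.$$

Other trials leave the weights unchanged. Hence at most $12m\ln(n+1)$ trials are undecided. It follows that $M_t\le(n+1)e^{3\ln(n+1)}=(n+1)^4$ throughout. □

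**Lemma 5.5** *The value $\lambda^*$ can be found with $O(m^2d\beta)$ calls in $O(m^2d\beta(n+\eta))$ time.*

**Proof.** Run the sweep (4.2) for $\Lambda^*$. To decide whether $c\in\Lambda^*$, repeat TRIAL$(c)$ until it returns an answer in Step 2. At most $m\beta$ trials return such an answer, and by Lemma 5.4 there are $O(m\beta)$ other trials in total. Each trial uses $O(md)$ calls and $O(md(n+\eta))$ time, and all weights have $O(\log n)$ bits. Lemma 5.1 yields $\lambda^*$. □

**Theorem 5.1** *For a tree with $n$ vertices, $k\ge2$ given sinks and a monotone cost function, an optimal partition can be computed deterministically with*

$$O\bigl(k\min\{k,\log n\}\log^3k\,\log n\bigr)$$

*oracle calls, in $O\bigl(k\min\{k,\log n\}\log^3k\,\log n\cdot(n+\eta)\bigr)$ time.*

**Proof.** Recall that $m=O(k\log k)$, $d=O(\log k)$ and $\beta=O(\log n)$. If $k\ge\log n$, apply Lemma 5.3, which uses $O(k\log^3k\log^2n)$ calls. Otherwise apply Lemma 5.5, which uses $O(k^2\log^3k\log n)$ calls. Then obtain a partition by Lemma 4.3. This last step and the construction of the list fit within the stated bounds. □

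The facts quoted in Section 3 now give the following.

**Corollary 5.6** *For a dynamic tree network with $k\ge 2$ given sinks, an optimal evacuation plan and its completion time can be computed in $O(nk\min\{k,\log n\}\log^3k\log^3n)$ time.*

## 6. Lower Bounds and a Related Partitioning Problem

We first give two simple lower bounds. They concern algorithms that work for all monotone cost functions, and they do not apply to the evacuation cost in particular.

**Theorem 6.1** *Let $2\le k\le n/2$. Every deterministic oracle algorithm that finds an optimal partition for all monotone cost functions has the following properties.*

*(a) On some instance with $n$ vertices and $k$ sinks, it makes $\Omega(k\log(n/k))$ calls.*

*(b) On some such instance, the sets that it evaluates have total size $\Omega(nk)$.*

**Proof.** (a) Let $g=\lfloor(n-1)/(k-1)\rfloor\ge\lfloor n/k\rfloor\ge2$. Take the path on $1,\dots,n$ with sinks $s_i=1+(i-1)g$. It has $g^{k-1}$ feasible partitions.

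For such a partition $\mathcal P$, define $C_{\mathcal P}(W)=0$ if $W$ is contained in a part of $\mathcal P$, and $C_{\mathcal P}(W)=1$ otherwise. This function is monotone, and $\mathcal P$ is its only feasible partition of cost 0. The algorithm must distinguish all these functions using calls with two possible results. It therefore needs at least $(k-1)\log g=\Omega(k\log(n/k))$ calls on one of them.

(b) Take a star whose center is not a sink, and put $W_i=(V\setminus S)\cup\{s_i\}$. A feasible partition consists of one set $W_i$ and $k-1$ single sinks. Let $C_j$ have value 1 on the sets $W_i$ with $i\ne j$, and value 0 elsewhere. It is monotone, and its unique optimal partition contains $W_j$.

Answer 1 whenever the algorithm evaluates some $W_i$, and 0 otherwise. As long as two sets $W_j$ and $W_{j'}$ remain unevaluated, both $C_j$ and $C_{j'}$ agree with the answers, so the algorithm cannot stop. Hence, for some $C_j$, it evaluates $k-1$ sets of size $n-k+1$. □

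Suppose that $k\le n/2$ and that each call is charged $\eta=\Omega(n)$ time. By (a), the running time in Theorem 5.1 is then optimal up to a factor $O(\log^3k\log^2n)$. By (b), $\Omega(nk)$ time is needed even if a call is charged only the size of its argument.

We finally consider sequences without prescribed sinks. For $t=1,\dots,k$, let $f_t$ be a nonnegative function on the intervals of $\{1,\dots,n\}$ that is monotone under inclusion and has $f_t(\emptyset)=0$. The *chain partitioning problem* asks for a division of $\{1,\dots,n\}$ into consecutive, possibly empty, intervals $K_1,\dots,K_k$ minimizing $\max_t f_t(K_t)$.

**Theorem 6.2** *For $n,k\ge2$, the chain partitioning problem can be solved deterministically with $O(\min\{k\log^2k\log^2n,\ k^2\log k\log n\})$ evaluations of the functions $f_t$.*

**Proof.** Let $\lambda^*$ be the optimal value. Put $V=\{1,\dots,n\}$, $r=n$, $\ell_t=n$ and $v_{t,i}=i$. Let $a(X)$ be the least positive integer outside $X$, and define

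$$c_t(X,i)=f_t(\{a(X),\dots,i\})\qquad(1\le t\le k),$$

where the interval is empty if $i<a(X)$. Add dummy stages up to a power of two $m<2k$. The assertions of Lemma 4.2 hold by the monotonicity of the $f_t$.

If $0\notin\Lambda$, then $X_m(\Lambda)=\emptyset$ and $\lambda^*\notin\Lambda$. If $0\in\Lambda$, then for $t\le k$ the set $X_t(\Lambda)$ is the longest prefix that can be divided into $K_1,\dots,K_t$ with costs in $\Lambda$. This follows by induction, since lengthening the prefix covered by the first $t-1$ intervals can only shrink the last interval. Hence (4.4) holds in both cases.

Lemmas 5.3 and 5.5 now apply with $m=O(k)$ and give $\lambda^*$ within the stated bound. One more sweep, for $\langle\lambda^*\rangle$, gives the intervals. □

## 7. Concluding Remarks

We have shown that monotone min-max tree partitioning with $k\ge2$ given sinks needs only $k\cdot\mathrm{polylog}(n)$ cost evaluations, and that $\Theta(\log n)$ evaluations are necessary and sufficient when $k$ is fixed. For growing $k$, a polylogarithmic gap remains between (1.1) and the lower bound $\Omega(k\log(n/k))$. In particular, we do not know whether the factor $\min\{k,\log n\}$ can be removed.
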